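# The Closed-Loop Maps of Self-Powered Control Form a Convex Set Exactly When the Storage Can Emulate the Structure

Claude

*Autonomous unpublished manuscript*

**Abstract—** A self-powered vibration control system runs on the energy it absorbs, which it keeps in a storage device with leakage and transmission losses. This paper treats optimal control design for given hardware and a stable, passive, linear structure. We show that the achievable closed-loop maps form a convex set if and only if one particular law is feasible: the *replica law*, under which the electronics imitate the impedance of the structure. The same test decides convexity of the feasible force histories, and so applies to nonlinear control.

When the replica law satisfies Scruggs's feasibility LMIs, an explicit semidefinite program solves the associated $H_2$ design problem globally. For $m$ actuators and $n$ structural states, it returns a law of order at most $md(n+1)$ whose cost is within $O(d^{-1/2})$ of the infimum over all laws, of any order, that satisfy the LMIs. Given rational data, a rational replica certificate, and structural modes that decay strictly faster than the storage voltage, the running time is polynomial in the input length, the inverse accuracy and an explicit condition number.

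Two hardness results mark the limits of this method. Without the conditions on the structure, the problem is NP-hard for every fixed storage device. With them, it is still NP-hard to optimize over all feasible linear laws when the storage parameters are part of the input.

**Index Terms—** Vibration, Regeneration, Energy storage, Convex optimization

## I. INTRODUCTION

Where external power is scarce or unreliable, a structure can be controlled by actuators that recycle the energy of its own vibration. Such regenerative systems were formalized in [1]. They can move energy between actuators and hold it for later use, but every transfer incurs a loss, and stored energy leaks away. A designer therefore needs to know which feedback laws given hardware can sustain, and which of these laws is best.

On the first question, Scruggs [2] gave a pair of linear matrix inequalities (LMIs) that suffice for a linear law to be feasible. Ligeikis and Scruggs [3] supplied full proofs and extended the condition to time-varying and infinite-dimensional laws. Designs that enforce it have since been tested on hardware [4].

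The second question has been harder. The LMIs become bilinear once the controller is unknown. In [2] they are relaxed by fixing an observer structure and tying two Lyapunov matrices together, in the manner of [5], and the best performance attainable with given storage is posed as an open problem. We know of no later method with a guarantee of global optimality for lossy storage. The closest result is [6], where $H_2$ design under a passivity constraint is shown to be convex in the Youla parameter. That setting corresponds to lossless storage.

This paper determines exactly when convexity survives storage losses. The test involves a single feedback law (Section III), and plays the role that quadratic invariance plays in decentralized control [7]. When that law satisfies the LMIs of [2], we solve the LMI-constrained design problem to any accuracy, with no restriction on controller order or structure (Section IV). We then show that the problem becomes NP-hard if the conditions on the structure are dropped, or if the LMIs are replaced by exact feasibility (Section V).

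## II. POWER CONSTRAINTS AND CERTIFIED LAWS

We use the hardware model of [2]. Write $\tau=\tau_L>0$ for the transmission time constant and $\sigma=1/\tau_S>0$ for the leakage rate. Scale the $m$ actuator forces $f$ and velocities $v$ so that the actuator loss parameter is $Z_e=I$. The power delivered to the bus is

$$p=-f^Tv-|f|^2=\tfrac14\left(|v|^2-|o|^2\right),\qquad o=v+2f. \tag{1}$$

The stored energy obeys

$$\dot E+2\sigma E=h(E,p):=-\frac E\tau+\sqrt{\frac{E^2}{\tau^2}+\frac{2Ep}{\tau}}. \tag{2}$$

Set $h=-\infty$ when $p<-E/(2\tau)$. For $E\ge0$, elementary minimization gives

$$h(E,p)=\inf_{r>0}\Big\{rp+\frac{(r-1)^2}{2\tau r}E\Big\}. \tag{3}$$

Hence $h$ is positively homogeneous, superadditive and nondecreasing in both arguments, and $h\le p$. Where $h$ is finite, $|h|\le2|p|$. For $E>0$, $h$ is the larger root $u$ of $u+\tau u^2/(2E)=p$, so

$$u+\frac{\tau u^2}{2E}\le p\quad\Longrightarrow\quad u\le h(E,p). \tag{4}$$

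As in [3], a locally integrable $p$ is *admissible* if (2) has a positive solution on $[0,\infty)$ for every $E(0)>0$. Admissibility on $[0,T]$ is defined likewise. A *subsolution* is a nonnegative, locally absolutely continuous $E$ with $\dot E+2\sigma E\le h(E,p)$ almost everywhere.

**LEMMA 1:** A power $p$ is admissible if and only if it has subsolutions with arbitrarily small initial values. The admissible powers form a convex cone, which on a finite horizon is closed in $L_1$.

*Proof:* Let $E_1$ be a subsolution, and solve

$$\dot D+2\sigma D=h(E_1+\max\{D,0\},p)-(\dot E_1+2\sigma E_1),\qquad D(0)>0 .$$

The right side is nonnegative, continuous in $D$, and bounded by a locally integrable function. Carathéodory's theorem gives a global solution, and this solution is positive. Then $E_1+D$ solves (2). The converse is trivial. The cone property follows because subsolutions can be added and scaled.

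Now let admissible $p_i$ converge to $p$ in $L_1[0,T]$. Solutions $E_i$ with a common initial value satisfy $|\dot E_i|\le2|p_i|+2\sigma E_i$. A subsequence therefore converges uniformly to an absolutely continuous limit. For each rational $r$, the integrated inequality from (3) passes to the limit, so the limit is a subsolution. ∎

The structure is described by

$$v=v_0+Gf,\qquad v_0=T_3w,\qquad y=T_1w+T_2f. \tag{5}$$

Here $G(s)=C(sI-A)^{-1}B$ is stable and positive real, and the realization is minimal of order $n$. The $T_i$ are stable, proper and rational, with $T_1$ and $T_3$ strictly proper. The disturbance $w$ is unit white noise.

A *law* is a proper, real-rational map $f=Zv$, started from rest. Its closed-loop map $v_0\mapsto f$ and its cost are

$$Q(Z)=Z(I-GZ)^{-1},\qquad J=\|T_1+T_2QT_3\|_2^2. \tag{6}$$

Since $G$ is strictly proper, $Z\mapsto Q$ is a bijection of the proper rational matrices.

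A law is *feasible* if its power is admissible for every locally square-integrable $v$. From $h\le p$, an admissible power satisfies $\int_0^te^{2\sigma t'}p\,dt'\ge0$ and $\int_0^tp\,dt'\ge0$. By (1) and the passivity of $G$, a feasible law therefore has

$$\|I+2Z(s)\|\le1\quad(\operatorname{Re}s>-\sigma),\qquad \|Q\|_\infty\le1. \tag{7}$$

Consider a realization $\dot x=A_Zx+B_Zv$, $f=C_Zx+D_Zv$. A *certificate* for it is a pair $(P,N)$ with $P=P^T\succ0$ and $N+N^T\succeq0$ such that, for all $(x,v)$,

$$x^Tk+\tau k^TP^{-1}k\le p,\qquad k:=P(\dot x+\sigma x)+Nx. \tag{8}$$

With $X=-N-P(A_Z+\sigma I)$, a Schur complement shows that these conditions are exactly the LMIs (11) of [2]. We call a law *certified* if one of its realizations has a certificate.

Certified laws are feasible [2], [3]. Indeed, (4) with $u=x^Tk$ shows that $\frac12x^TPx$ is a subsolution. We write $J_{\rm LMI}$ and $J_{\rm feas}$ for the infima of $J$ over certified and feasible laws of all orders.

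A *weak certificate* allows $P\succeq0$ and replaces (8) by

$$x^Tk+2\eta^Tk-\tau^{-1}\eta^TP\eta\le p\qquad\text{for all }(x,v,\eta). \tag{9}$$

**LEMMA 2:** A law with a weakly certified realization is certified. If a law is certified, then its minimal realizations have certificates and its controllable realizations have weak certificates.

*Proof:* Inequality (9) forces $k\in\operatorname{range}P$, so $\operatorname{range}N\subset\operatorname{range}P$. Take $x\in\ker P$. Then $N^Tx=0$, and $N+N^T\succeq0$ gives $Nx=0$. With $v=0$ we have $p=-|C_Zx|^2$, so (9) forces $C_Zx=0$ and $k=PA_Zx=0$. Thus $\ker P$ is invariant and unobservable. The quotient realization inherits a certificate.

Conversely, choose coordinates in which $P=I$. Orthogonal compression of the realization and of $N$ to a subspace preserves (8), since it leaves $x^Tk$ unchanged and does not increase $|k|$. Compress first to the reachable subspace, and then to the orthogonal complement of the unobservable subspace. This gives a minimal realization with a certificate $(P,N)$. The state of any controllable realization maps to the minimal state by a linear map $\Pi$, and $(\Pi^TP\Pi,\Pi^TN\Pi)$ is a weak certificate. ∎

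## III. CONVEXITY OF THE DESIGN PROBLEM

Define the *replica law*

$$Z_*=-(G+2I)^{-1}. \tag{10}$$

In unscaled variables it is $-(G+2Z_e^{-1})^{-1}$. It has the minimal realization $\dot x=Ax+Bf$, $f=-\frac12(v+Cx)$. Its power is

$$q(f):=f^T(Gf)+|f|^2,$$

which is the power that the structure and the actuator coils absorb when driven by $f$. Thus $Z_*$ is feasible exactly when $q(f)$ is admissible for every $f$.

If $Z_*$ is certified, Lemma 2 gives a certificate $(P_*,N_*)$ for this realization. That is, for all $(x,f)$,

$$\begin{aligned}\Lambda(x,f)&:=f^TCx+|f|^2-x^Tk_*-\tau k_*^TP_*^{-1}k_*\ \ge0,\\ k_*&:=P_*(Ax+Bf+\sigma x)+N_*x.\end{aligned} \tag{11}$$

For a given $v_0$, let $\mathcal F(v_0)$ be the set of locally square-integrable force histories whose power $p(f)=-f^Tv_0-q(f)$ is admissible. Every self-powered controller, linear or not, must choose its force from this set.

**THEOREM 1:** (a) The following are equivalent:

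1. $Z_*$ is feasible.
2. $\mathcal F(v_0)$ is convex for every $v_0$.
3. $\{Q(Z):Z\text{ feasible}\}$ is convex.

(b) The set $\{Q(Z):Z\text{ certified}\}$ is convex if and only if $Z_*$ is certified.

Part (b) uses the following lemma, which expresses matrix convexity in the sense of [8].

**LEMMA 3:** Let $Z_*$ be certified. Let $\tilde Z$ be a certified law with $dm$ ports, and let $\tilde Q$ be its closed-loop map with the structure $I_d\otimes G$. For every unit vector $e\in\mathbb R^d$, the matrix $(e\otimes I)^T\tilde Q(e\otimes I)$ equals $Q(Z)$ for a certified law $Z$.

*Proof:* Orthogonal mixing of the $d$ port groups preserves both the power and $I_d\otimes G$. We may therefore assume that $e$ is the first coordinate vector.

Connect each group $i\ge2$ to a simulated structure $\dot x_i=Ax_i+Bf_i$, $v_i=Cx_i$. What remains is a law $Z:v_1\mapsto f_1$, and $Q(Z)$ is the leading block of $\tilde Q$. If $\tilde p$ is the power of $\tilde Z$, the power of $Z$ is

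$$\tilde p+\sum_{i\ge2}\left(f_i^TCx_i+|f_i|^2\right).$$

Adding (8) for $\tilde Z$ to $d-1$ copies of (11) gives a block-diagonal certificate for $Z$. ∎

*Proof of Theorem 1:* Since $q$ is quadratic, for $\theta\in[0,1]$ we have, at each time,

$$p(\theta f_1+(1-\theta)f_2)=\theta p(f_1)+(1-\theta)p(f_2)+\theta(1-\theta)\,q(f_1-f_2). \tag{12}$$

By Lemma 1, statement 1 implies statement 2. A law is feasible exactly when $Qv_0\in\mathcal F(v_0)$ for all $v_0$, so statement 2 implies statement 3.

If $Z_*$ is certified, apply Lemma 3 to $\tilde Z=\operatorname{diag}(Z_1,Z_2)$ and $e=(\sqrt\theta,\sqrt{1-\theta})$. This gives convexity in (b).

For both converses, consider the open circuit $Z=0$ and the short circuit $Z=-I$. Each has $p\equiv0$ and is certified. The midpoint of their closed-loop maps is

$$-\tfrac12(I+G)^{-1}=Q(Z_*).$$

Convexity of either set therefore places $Z_*$ in the corresponding class. ∎

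Whether $Z_*$ is certified is an LMI problem in $(P_*,N_*)$. For any fixed structure, the answer is affirmative once $\tau$ and $\sigma$ are small enough. Indeed, the strict Positive Real Lemma for $G+I$ gives a $P_*\succ0$ that makes $\Lambda$ positive definite at $\tau=\sigma=0$, $N_*=0$.

On the other hand, feasibility of $Z_*$ makes $G+I$ positive real on $\operatorname{Re}s>-\sigma$. Convexity therefore fails whenever a pole of $G$ decays at a rate below $1/\tau_S$.

As an example, take one actuator acting on a single mode:

$$G(s)=\frac{s}{\tau_m\left((s+\alpha)^2+\omega_0^2\right)},$$

where $\tau_m$ is the modal mass divided by $Z_e$. Use the realization

$$A=\begin{bmatrix}-\alpha&\omega_0\\-\omega_0&-\alpha\end{bmatrix},\qquad B=\tau_m^{-1/2}\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\tau_m^{-1/2}\begin{bmatrix}-\alpha/\omega_0&1\end{bmatrix}.$$

Take $P_*=I$ and $N_*=-A-(\sigma+\delta)I$. Minimizing (11) over $x$ shows that $Z_*$ is certified if

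$$\tau+\frac{\alpha^2}{4\omega_0^2\delta}\le\tau_m(1-\tau\delta)\qquad\text{for some }0<\delta\le\alpha-\sigma .$$

For light damping this reads, approximately, $\tau_S>1/\alpha$ and $\tau_L<\tau_m$. The storage must hold energy longer than the structure does, and must release it faster than a shorted actuator can stop the mass.

Theorem 1 also yields an exact dual formula for the optimum over nonlinear controllers, of the type introduced in [9]. Fix a horizon $T$, square-integrable processes $v_0$ and $y_0$, and a filtration that describes the controller's information. In the Hilbert space of square-integrable processes on $[0,T]$, let $\mathcal N$ be the subspace of progressively measurable ones. Let $\mathcal C$ be the set of all processes, causal or not, that lie in $\mathcal F(v_0)$ almost surely. Put $J_T(f)=\mathbb E\int_0^T|y_0+T_2f|^2dt$.

**COROLLARY 1:** If $Z_*$ is feasible and $T_2(\infty)$ has full column rank, then there is a unique optimal causal force process, and

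$$\min_{f\in\mathcal C\cap\mathcal N}J_T(f)=\sup_{\lambda\perp\mathcal N}\ \min_{f\in\mathcal C}\big\{J_T(f)+\langle\lambda,f\rangle\big\}.$$

*Proof:* The set $\mathcal C$ contains $0$ and is convex by (12). It is closed by Lemma 1, and bounded because admissibility gives $\|f\|\le\|v_0\|$. Hence it is weakly compact. The cost is continuous and strictly convex, which gives existence and uniqueness. Sion's minimax theorem gives the formula. ∎

The inner minimum consists of one deterministic convex program for each sample path. Such programs therefore give arbitrarily tight lower bounds on the cost of every causal self-powered controller.

## IV. GLOBAL SYNTHESIS FOR GIVEN HARDWARE PARAMETERS

Throughout this section $Z_*$ is certified, as in (11). Convexity alone does not give an algorithm. We also need a finite-dimensional description of the constraint, and a bound on the cost of truncation that does not depend on the unknown optimal controller. Put

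$$\beta=\frac1{2\tau},\qquad \nu=\sigma+\beta,\qquad \chi(s)=(s+2\nu)\det\left(sI-A+\tfrac12BC\right).$$

For an integer $d\ge1$, let $(A_d,B_d)$ be the controllable pair of order $md(n+1)$ with

$$(sI-A_d)^{-1}B_d=\chi(s)^{-d}\operatorname{col}\left(I,sI,\dots,s^{d(n+1)-1}I\right).$$

Fixing the poles of $Q$ is a standard device [10]. As in system level synthesis [11], we also make the state response of the structure an unknown.

The decision variables are matrices $K$, $L$, $U=U^T$ and $Y$. For $\zeta=(\xi,v_0)$, write

$$\dot\xi=A_d\xi+B_dv_0,\qquad f=K\zeta,\qquad x=L\xi,\qquad k_U=U(\dot\xi+\sigma\xi)+Y\xi,$$

and let $k_*$ be as in (11). The constraints are

$$L\,[A_d\ \ B_d]=[AL\ \ 0]+BK, \tag{13a}$$

$$Y+Y^T\succeq L^T(N_*+N_*^T)L, \tag{13b}$$

and, for all $(\zeta,\eta_1,\eta_2)$,

$$\begin{aligned}&\xi^Tk_U+f^Tv_0+\Lambda(x,f)+2\eta_1^Tk_U+2\eta_2^Tk_*\\&\qquad-\tau^{-1}\left(\eta_1^TU\eta_1+2\eta_2^TP_*L\eta_1+\eta_2^TP_*\eta_2\right)\le0.\end{aligned} \tag{13c}$$

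Only two terms fail to be affine in the decision variables: the right side of (13b), and $\Lambda(x,f)$. Each is a fixed positive semidefinite form evaluated at a linear function of $(K,L)$. Schur complements therefore turn (13) into LMIs.

With $Q=K\operatorname{col}((sI-A_d)^{-1}B_d,\,I)$, the cost (6) is a convex quadratic in $K$. Minimizing it subject to (13) is a semidefinite program, whose optimal value we denote by $J_d$.

**THEOREM 2:** Let $Z_*$ be certified. The maps $Q$ arising from solutions of (13) are exactly the closed-loop maps of certified laws for which $\chi^dQ$ and $\chi^d(sI-A)^{-1}BQ$ are polynomial matrices. The corresponding law is

$$\dot\xi=(A_d-B_dCL)\xi+B_dv,\qquad f=K\operatorname{col}(\xi,\ v-CL\xi). \tag{14}$$

*Proof:* Equation (13a) says that $x=L\xi$ solves $\dot x=Ax+Bf$. By the choice of $(A_d,B_d)$ and its controllability, a proper $Q$ comes from a solution $(K,L)$ of (13a) exactly when the two stated matrices are polynomial. In that case $v=v_0+CL\xi$, so (14) is a controllable realization of the corresponding law.

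Introduce

$$P=U-L^TP_*L,\qquad N=Y-L^TN_*L,\qquad k=P(\dot\xi+\sigma\xi)+N\xi .$$

Then (13b) says $N+N^T\succeq0$, and (13a) gives $k_U=k+L^Tk_*$. With $\eta_3=\eta_2+L\eta_1$, the terms of (13c) that contain $\eta_1$ or $\eta_2$ sum to

$$2\eta_1^Tk-\tau^{-1}\eta_1^TP\eta_1+2\eta_3^Tk_*-\tau^{-1}\eta_3^TP_*\eta_3 .$$

Maximize over $\eta_3$ and substitute (11). Then (13c) becomes

$$\xi^Tk+2\eta_1^Tk-\tau^{-1}\eta_1^TP\eta_1\le-f^T(v_0+Cx)-|f|^2=p .$$

This is (9), and it forces $P\succeq0$. So (13b) and (13c) hold exactly when $(P,N)$ is a weak certificate for (14). Lemma 2 completes the proof. ∎

To state the truncation error, put $\gamma=\|G\|_\infty$ and

$$\rho=\max\Big\{\frac\beta\nu,\ \frac{\gamma}{\sqrt{4+\gamma^2}}\Big\}<1,$$

$$c=\sup_\omega\sqrt{1+\frac{\omega^2}{\nu^2}}\,\Big(\|T_1(j\omega)\|_F+\|T_2(j\omega)\|\,\|T_3(j\omega)\|_F\Big).$$

The constant $c$ is finite because $T_1$ and $T_3$ are strictly proper. We call $\kappa=\nu c^2/(1-\rho)$ the *condition number* of the problem.

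**THEOREM 3:** If $Z_*$ is certified, then for every $d\ge1$,

$$J_{\rm LMI}\le J_d\le J_{\rm LMI}+\frac{6\kappa}{\sqrt d}. \tag{15}$$

Thus $J_d-6\kappa/\sqrt d$ is a lower bound for every certified law, whatever its order or structure.

*Proof:* The first inequality follows from Theorem 2. For the second, fix any certified $Z$. We lift it to a law on $d$ copies of the structure in a way that fixes every closed-loop pole, and then compress it with Lemma 3.

*Step 1: Scattering form.* We use a variant of the linear fractional representation in [3]. Choose coordinates with $P=I$, and set $b=x/\sqrt\tau$ and $b'=b+2\sqrt\tau\,k$. Inequality (8) becomes

$$|o|^2+|b'|^2\le|v|^2+|b|^2 .$$

Thus, for a real matrix $F$ with $\|F\|\le1$,

$$(o,b')=F(v,b),\qquad \dot x=-(\nu I+N)x+\frac{b'}{2\sqrt\tau}. \tag{16}$$

Conversely, any contraction $F$ and any $N$ with $N+N^T\succeq0$ define a certified law through (16).

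Put $\Phi=(\nu I+N)^{-1}$. Then $b=Rb'$, where

$$R=\beta(sI+\nu I+N)^{-1}=\beta\Phi(I+s\Phi)^{-1}.$$

The structure gives $v=(I-M)v_0+Mo$, where $M=G(2I+G)^{-1}$. Positive realness gives $|(2I+G)u|^2\ge4|u|^2+|Gu|^2$ on the imaginary axis. On that axis, therefore, $\|I-M\|\le1$, and $\Delta=\operatorname{diag}(M,R)$ satisfies $\|\Delta\|\le\rho$. With $\iota=\operatorname{col}(I,0)$,

$$Q=\tfrac12\,\iota^T(F-I)(I-\Delta F)^{-1}\iota\,(I-M). \tag{17}$$

*Step 2: The lifted law.* The Cayley transform $\Gamma=I-2\nu\Phi$ is a contraction. Let $\Theta$ be the $d\times d$ nilpotent shift, and define

$$\tilde F=\Theta\otimes F,\qquad \tilde\Gamma=\Theta\otimes\Gamma,\qquad \tilde\Phi=\frac{I-\tilde\Gamma}{2\nu},\qquad \tilde N=\tilde\Phi^{-1}-\nu I .$$

Both $\tilde F$ and $\tilde\Gamma$ are contractions, and $\tilde\Gamma$ is nilpotent. Hence $\tilde N=\nu(I+\tilde\Gamma)(I-\tilde\Gamma)^{-1}$ satisfies $\tilde N+\tilde N^T\succeq0$. So (16) defines a certified law with $dm$ ports. Its closed-loop map $\tilde Q$ with $I_d\otimes G$ is given by the lifted form of (17).

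Following the extremal construction in [12], let $e\in\mathbb R^d$ be the unit vector proportional to $(\sin\frac{\pi i}{d+1})_{i=1}^d$. Then $e^T\Theta e=\cos\frac{\pi}{d+1}$, so

$$\delta:=|\Theta e-e|\le\frac{\pi}{d+1}.$$

By Lemma 3, $Q_d=(e\otimes I)^T\tilde Q(e\otimes I)$ is the closed-loop map of a certified law.

*Step 3: Poles.* Each copy of the structure obeys

$$\dot x_i=\left(A-\tfrac12BC\right)x_i+\tfrac12B(o_i-v_{0,i}).$$

The matrices $\tilde F$ and $\tilde\Phi^{-1}-2\nu I$ are strictly block triangular. If the states are grouped by copy, the lifted closed-loop state matrix is therefore block triangular, with $d$ diagonal blocks equal to $\operatorname{diag}(A-\frac12BC,\,-2\nu I)$. It is consequently annihilated by $\chi^d$.

It follows that $\chi^dQ_d$ and $\chi^d(sI-A)^{-1}BQ_d$ are polynomial. By Theorem 2, $J_d\le J(Q_d)$.

*Step 4: Error.* For a matrix $X$ with lift $\tilde X$, write $\partial X=\tilde X(e\otimes I)-(e\otimes I)X$. Fix $s=j\omega$ and put $\omega'=1+\omega^2/\nu^2$. Then

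$$\partial M=0,\qquad \|\partial F\|\le\delta,\qquad \|\partial\Phi\|\le\frac{\delta}{2\nu}.$$

The matrix $(I+s\Phi)^{-1}=I-s(sI+\nu I+N)^{-1}$ has norm at most $1+|\omega|/\nu$, and so does its lift. The identity

$$\partial R=\beta(I+s\tilde\Phi)^{-1}(\partial\Phi)(I+s\Phi)^{-1}$$

then gives $\|\partial R\|\le\delta\omega'$. By the resolvent identity,

$$\|\partial\,(I-\Delta F)^{-1}\|\le\frac{2\delta\omega'}{(1-\rho)^2}.$$

Combining this with (17) and (7),

$$\|Q_d-Q\|\le\min\{2,\ a\omega'\},\qquad a=\frac{3\delta}{(1-\rho)^2}.$$

Since $\|Q\|$ and $\|Q_d\|$ are at most $1$,

$$\begin{aligned}|J(Q_d)-J(Q)|&\le\frac1{2\pi}\int_{\mathbb R}\frac{2c^2}{\omega'}\min\{2,a\omega'\}\,d\omega\\&\le\frac{\nu c^2}{\pi}\int_{\mathbb R}\min\{2t^{-2},a\}\,dt=\frac{4\sqrt{2a}}{\pi}\,\nu c^2\le\frac{6\kappa}{\sqrt d}.\end{aligned}$$

This bound does not depend on $Z$. Taking the infimum over $Z$ proves (15). ∎

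**COROLLARY 2:** Suppose that the scaled data and a certificate $(P_*,N_*)$ are given as rational numbers, and that $A+\sigma I$ is Hurwitz. Given rational $\varepsilon>0$ and an integer $d\ge(12\kappa/\varepsilon)^2$, a certified law with $J\le J_{\rm LMI}+\varepsilon$ can be computed in time polynomial in the input length and $d$.

*Proof:* We use the following form of the ellipsoid theorem [13, Thm. 1.1]. Suppose that, within the affine space of its equality constraints, the feasible set of a rational semidefinite program lies between two given concentric rational balls. Then an exactly feasible, $\varepsilon$-optimal point is computable in time polynomial in the bit length of these data and of $\varepsilon$.

By Theorem 3, accuracy $\varepsilon/2$ suffices. It remains to give an outer bound and a strictly feasible point, both of polynomial bit length. The cost is handled by a bounded epigraph variable.

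*Outer bound.* The inequality $\|Q\|_\infty\le1$ bounds $K$ and $L$, by interpolating the two polynomial matrices of Theorem 2 at positive integers. From rest,

$$\tfrac12\xi(t)^TP\xi(t)\le\int_0^tp\,dt'\le\tfrac14\|v_0\|^2,$$

so $2P$ is bounded by the inverse controllability Gramian of $(A_d,B_d)$. Taking $\eta=\tau k/(1+\|P\|)$ in (9) then bounds $k$ on the unit ball, and hence bounds $N$. This bounds $U$ and $Y$.

*Strictly feasible point.* Take $(K,L)$ corresponding to $Z=-\frac12I$, for which $p=\frac14|v|^2$. The state matrix $A_Z$ in (14) has characteristic polynomial

$$\chi^{dm}\det(sI-A)\big/\det\left(sI-A+\tfrac12BC\right).$$

The eigenvalues of $A-\frac12BC$ are the poles of $Z_*$, and they lie in $\operatorname{Re}s<-\sigma$ by (7). Hence $A_Z+\sigma I$ is Hurwitz. Let $P_0\succ0$ solve $P_0(A_Z+\sigma I)+(A_Z+\sigma I)^TP_0=-2I$, and set

$$P=\varepsilon_1P_0,\qquad N=-\varepsilon_1\big(P_0(A_Z+\sigma I)+\varepsilon_2I\big).$$

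Then $k=\varepsilon_1(P_0B_dv-\varepsilon_2\xi)$. For small $\varepsilon_2$ we have $N+N^T\succ0$, and the left side of (8) is negative definite on $v=0$. For small $\varepsilon_1$, inequality (8) is then strict.

All these quantities come from rational linear algebra in polynomial dimension, so their bit lengths are polynomial. ∎

## V. LIMITS ON TRACTABILITY

Corollary 2 places conditions on the structure, and it optimizes over certified laws only. Unless P = NP, neither restriction can simply be removed. Hardness of static output feedback is known [14], [15], but the problems below allow controllers of any order, and every feasible law is stabilizing.

**THEOREM 4:** The following hold for rational instances whose condition number $\kappa$ is bounded by a polynomial in $m$.

(a) Fix any rational $\tau,\sigma>0$. With no hypothesis on $Z_*$, it is NP-hard to compute either $J_{\rm LMI}$ or $J_{\rm feas}$ to additive accuracy $1$.

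(b) Let $\tau$ and $\sigma$ be part of the input. It is NP-hard to compute $J_{\rm feas}$ to additive accuracy $1$ even when $G=0$, in which case $Z_*$ is certified. Deciding whether a given law is feasible is coNP-hard.

*Proof of (a):* Take a graph with $m$ vertices, edges $(i_k,i_k')$ for $k=1,\dots,l$, and independence number $\alpha$. For small $b,\epsilon>0$, put

$$z=\frac{b-s}{b+s},\qquad \varphi=\frac{\sqrt{2b}}{s+b},\qquad H=\sum_{k=1}^lz^{3k}e_{i_k}e_{i_k'}^T,$$

where the $e_i$ are coordinate vectors. The functions $\varphi z^k$ are orthonormal in $H_2$. Define

$$G=\epsilon(1+z)\Big(I+\frac{1+z}{2l}H\Big),\qquad \Psi=I+\frac{2l}{\epsilon}H,$$

and take $T_1=4m\varphi\Psi$, $T_2=I$, $T_3=\varphi I$.

The matrix $G$ is stable and strictly proper, with $\|G\|_\infty\le4\epsilon$. It is positive real because $\operatorname{Re}(1+z)=\frac12|1+z|^2$ on $|z|=1$. By (7), every feasible law satisfies

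$$\frac{J-\|T_1\|_2^2}{8m}-\langle\varphi\Psi,\varphi Q\rangle=\frac{\|\varphi Q\|_2^2}{8m}\in[0,\tfrac18]. \tag{18}$$

Let $Z$ be feasible and put $D=Z(0)$. By (7) and Cauchy's estimate,

$$\|Z(j\omega)-D\|\le\min\{1,|\omega|/(2\sigma)\}.$$

For $\epsilon\le\frac18$ we also have $\|Q(Z)-Q(D)\|\le4\|Z-D\|$ and $\|Q(D)-D-DGD\|\le16\epsilon^2$. Since $\|\varphi\Psi\|_2\le\operatorname{poly}(m)/\epsilon$, replacing $Q$ by $D+DGD$ changes $\langle\varphi\Psi,\varphi Q\rangle$ by at most

$$\operatorname{poly}(m)\left(\epsilon+\epsilon^{-1}\sqrt{b/\sigma}\right).$$

Comparing coefficients of powers of $z$ gives

$$\langle\varphi\Psi,\varphi(D+DGD)\rangle=\operatorname{tr}D+\epsilon\operatorname{tr}D^2+\sum_kD_{i_ki_k}D_{i_k'i_k'} .$$

By (7), the numbers $u_i=-D_{ii}$ lie in $[0,1]$. Every $u\in[0,1]^m$ arises from the certified static law $-\operatorname{diag}(u)$. Moreover,

$$\min_{u\in[0,1]^m}\Big\{-\sum_iu_i+\sum_ku_{i_k}u_{i_k'}\Big\}=-\alpha .$$

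Indeed, the minimum is attained at a vertex of the cube, and dropping a selected graph vertex that has a selected neighbor does not increase the value.

Choose first $\epsilon$ and then $b$ inverse-polynomially small, with $\epsilon$ and $\sqrt{2b}$ rational. For either class of laws, the infimum of $\langle\varphi\Psi,\varphi Q\rangle$ is then within $\frac18$ of $-\alpha$. By (18), the optimal cost to accuracy $1$ determines $\alpha$, which is NP-hard to compute. The condition number is polynomial in $m$. ∎

*Proof of (b):* Take a graph with $l$ vertices and adjacency matrix $\mathcal A$, and an integer $1\le t_0<l$. We ask whether the graph has a clique of size $t_0+1$. For $x\in\mathbb C^l=\mathbb R^{2l}$, put

$$g(x)=x^*\mathcal Ax,\qquad \mu(x)=\sum_{i,k}\mathcal A_{ik}|x_i|^2|x_k|^2 .$$

By the Motzkin–Straus theorem [16], the maximum of $\mu$ on the unit sphere is one minus the reciprocal of the clique number. Set

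$$\mu_0=1-\tfrac12\Big(\frac1{t_0}+\frac1{t_0+1}\Big),\qquad \theta=\frac1{2l^2}.$$

The maximum is at least $\mu_0+\theta$ if the clique exists, and at most $\mu_0-\theta$ otherwise.

Below, the constants in $O(\cdot)$ are polynomials in $l$, and $\epsilon$ is a sufficiently small inverse polynomial in $l$. Set

$$\tau=\epsilon,\qquad \sigma=\epsilon^2,\qquad \Omega=\epsilon^{-2}\operatorname{diag}(i+2li^2)_{i=1}^l .$$

The sum of two of the integers $i+2li^2$ determines both indices. Hence the differences $\Omega_{ii}-\Omega_{kk}$ with $i\ne k$ are distinct and nonzero.

Let $\mathcal L$ denote differentiation along $\dot x=j\Omega x$. The time averages of $g$ and $g^2$ along this flow are $0$ and $\mu$. Integrating the oscillating monomials gives real homogeneous polynomials $\psi_2$ and $\psi_4$, of degrees two and four, with

$$\mathcal L\psi_2=g,\qquad \mathcal L\psi_4=g^2-\mu . \tag{19}$$

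Their values and gradients on the unit sphere are $O(\epsilon^2)$.

By truncating the binomial series, choose a rational symmetric $\Xi$ with

$$\Xi^2=(1-\tfrac12\mu_0\epsilon^3)I-\epsilon\mathcal A+O(\epsilon^4).$$

Define a law $Z^\sharp$ with $m=2l$ ports by

$$\dot x=(j\Omega-(1+\sigma)I)x+v,\qquad o=\Xi x,\qquad f=\tfrac12(o-v).$$

With $e=v-x=\dot x+\sigma x-j\Omega x$, its power satisfies

$$4p=|e|^2+2\operatorname{Re}x^*e+\tfrac12\mu_0\epsilon^3|x|^2+\epsilon g(x)+O(\epsilon^4)|x|^2. \tag{20}$$

Take $G=0$, $T_2=I$, $T_3=I/(s+1)$ and $T_1=-Z^\sharp/(s+1)$. Then $J(Z)=\|(Z-Z^\sharp)/(s+1)\|_2^2$.

*If there is no such clique, then $Z^\sharp$ is feasible.* Define

$$V=|x|^2+\epsilon\psi_2-\tfrac12\epsilon^3\,\psi_4/|x|^2,\qquad V(0)=0 .$$

This function is $C^1$, positive definite and homogeneous of degree two. By Euler's identity, $u:=\dot V+2\sigma V=\mathcal LV+\nabla V\cdot e$. By homogeneity in $(x,e)$ we may take $|x|=1$. Then (19) and (20) give

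$$\begin{aligned}u&=\epsilon g-\tfrac12\epsilon^3(g^2-\mu)+2\operatorname{Re}x^*e+O(\epsilon^3|e|),\\ 4p-u&=|e|^2+\tfrac12\epsilon^3(g^2+\mu_0-\mu)+O(\epsilon^3|e|+\epsilon^4),\\ \frac{\tau u^2}{2V}&=\tfrac12\epsilon^3g^2+O(\epsilon^4+\epsilon^2|e|+\epsilon|e|^2).\end{aligned}$$

Completing the square in $|e|$,

$$4p-u-\frac{\tau u^2}{2V}\ge\tfrac12\theta\epsilon^3-O(\epsilon^4)>0 .$$

At $x=0$ we have $u=0$ and $p\ge0$. By (4), $V$ is a subsolution for $4p$ that starts at zero. So $Z^\sharp$ is feasible, and $J_{\rm feas}=0$.

*If the clique exists, then no feasible law is close to $Z^\sharp$.* Choose a unit vector $x^\circ$ with $\mu^\circ:=\mu(x^\circ)\ge\mu_0+\theta$. Put $T=\epsilon^{-2}$, $a(t)=\sin(\pi t/T)$ and $g_t=g(e^{j\Omega t}x^\circ)$. Apply the input

$$v(t)=e^{-\sigma t}(a+\dot a)\,e^{j\Omega t}x^\circ\qquad(0\le t\le T),$$

extended by zero. On $[0,T]$ the state of $Z^\sharp$ is $e^{-\sigma t}a\,e^{j\Omega t}x^\circ$. By (20),

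$$\bar p:=4e^{2\sigma t}p=\dot a^2+2a\dot a+\left(\tfrac12\mu_0\epsilon^3+\epsilon g_t\right)a^2+O(\epsilon^4).$$

By (19) and integration by parts, the integrals of $g_ta^2$ and $(g_t^2-\mu^\circ)a^2$ over any subinterval of $[0,T]$ are $O(\epsilon^2)$.

Suppose that a feasible $Z$ has $J(Z)\le J_0$, and define $\bar p_Z$ from its power in the same way. The $L_1$ norm and total variation of $v$ are polynomial in $l$. Hence so is $\sup_\omega|(1+j\omega)\hat v(j\omega)|$, and

$$\|(Z-Z^\sharp)v\|_{L_2}\le\operatorname{poly}(l)\sqrt{J_0}.$$

Since $\sigma T=1$, an inverse-polynomial choice of $J_0$ ensures $\int_0^T|\bar p_Z-\bar p|\,dt\le\epsilon^2$.

Feasibility and the homogeneity of $h$ give a positive $\bar E$ with $\bar E(0)=\epsilon^2$ and $d\bar E/dt=h(\bar E,\bar p_Z)$. From $h(\bar E,\bar p_Z)\le\bar p_Z$ we obtain

$$\bar E(t)\le a(t)^2+O(\epsilon).$$

Now apply (3) with $r=1-\epsilon^2g_t$, and integrate:

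$$\begin{aligned}-\epsilon^2&\le\int_0^T\Big(r\bar p_Z+\frac{\epsilon^3g_t^2}{2r}\bar E\Big)dt\\&\le\int_0^T\left(\tfrac12\mu_0\epsilon^3-\epsilon^3g_t^2+\tfrac12\epsilon^3g_t^2\right)a^2\,dt+O(\epsilon^2)\\&=\tfrac14\epsilon(\mu_0-\mu^\circ)+O(\epsilon^2)\ \le\ -\tfrac14\theta\epsilon+O(\epsilon^2).\end{aligned}$$

This is a contradiction for small $\epsilon$. Hence $J_{\rm feas}\ge J_0$, and in particular $Z^\sharp$ is infeasible.

Scaling $y$ by a polynomially large integer makes the gap between the two cases exceed $2$, and $\kappa$ remains polynomial in $m$. Both assertions of (b) follow. ∎

## VI. CONCLUSIONS

For a stable passive structure, one feedback law decides whether self-powered design is convex in the closed-loop map: the storage must be able to sustain a replica of the structure. When that law satisfies the LMIs of [2], the bilinear design problem can be replaced by the semidefinite program (13), with an explicit error bound against certified laws of every order. The true optimum over all feasible linear laws is NP-hard to compute, even where the problem is convex. Under the hypotheses of Corollary 2, the LMI class is thus tractable in a way that exact feasibility is not, unless P = NP.

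Several questions remain. We have not bounded the gap between $J_{\rm LMI}$ and $J_{\rm feas}$, and we do not claim that the rate $d^{-1/2}$ is sharp. For nonlinear controllers, Corollary 1 characterizes the finite-horizon optimum but gives no bound on the cost of computing it. Finally, structures that retain energy longer than their storage fall outside the convex regime, and Theorem 4 indicates that they will require additional assumptions.
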